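\documentclass{article}
\usepackage{mathtools, amssymb, amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\Otilde}{\widetilde{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Hess}{Hess}

\title{The K\"ahler--Einstein Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct an affine-invariant Metropolis walk for the uniform distribution on an arbitrary convex body $\mK\subset\R^n$. Its Gaussian proposals are shaped by the Hessian of the K\"ahler--Einstein potential of $\mK$. On every body the walk has spectral gap at least $c/(n\log^3 n)$. It mixes in $\Otilde(n)$ steps\footnote{$\Otilde(\cdot)$ hides powers of logarithms of the dimension, the warmness and the accuracy, and, in results quoted for polytopes, of the number of constraints.} from a warm start and in $\Otilde(n^{3/2})$ steps from any interior point, however close to the boundary. Earlier dimension-only bounds for walks with ellipsoidal proposals were at least quadratic, even from a warm start. We also show that no choice of inscribed ellipsoids centered at the current point, John's or any other, gives a gap larger than $n^{-3/2}$ on the Euclidean ball. As for John's walk, the bounds count steps and assume access to the ellipsoids.
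\end{abstract}

\section{Introduction}

Uniform sampling from a convex body $\mK\subset\R^n$ underlies randomized algorithms for volume and for optimization, and it is usually done with a geometric random walk. When $\mK$ is in isotropic position, the Ball Walk and Hit and Run mix in $\Otilde(n^2)$ steps from a warm start \cite{KLS97,KV26,BKL26}. Affine-invariant walks instead fit an ellipsoid to the body at each point. The Dikin Walk \cite{KN12} takes $\Otilde(mn)$ steps on a polytope with $m$ constraints, and it extends to bodies with a self-concordant barrier \cite{Nar16}. Work on weighted barriers \cite{CDWY18,LLV20,Koo26} recently arrived at $\Otilde(n^2)$ steps for polytopes \cite{CK26,Lu26}, and at $\Otilde(n\bar\nu)$ steps for bodies with a sufficiently regular metric of symmetry parameter $\bar\nu$ \cite{CK26}. Polytopes with few facets admit smaller iteration counts, namely $\Otilde(m^{1/3}n^{4/3})$ \cite{GKV24} and $\Otilde(m)$ \cite{GSTY26}.

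Gustafson and Narayanan \cite{GN18} sought a walk that is defined on every convex body by its geometry alone, with a mixing time that depends on nothing but $n$. Their John's walk draws proposals from the largest ellipsoid in the symmetrization $\mK^s_x=\mK\cap(2x-\mK)$. Given access to these ellipsoids, they proved mixing in $\Otilde(n^7)$ steps from a warm start and $\Otilde(n^8)$ steps from a central point. This raises the question of which ellipsoids one should use on a general body, and how fast the resulting walk can be. To our knowledge, no field of ellipsoids was known to give a subquadratic bound on all convex bodies, or even on all polytopes.

This paper shows that a nearly linear number of steps suffices. Place the center of mass of $\mK$ at the origin. The K\"ahler--Einstein equation of $\mK$ assigns a positive definite matrix $H(x)$ to each interior point, and the main move of our walk is the proposal
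$$
y=\cos\theta\cdot x+\sin\theta\cdot H(x)^{1/2}\xi,\qquad \xi\sim N(0,I),
$$
with a random angle $\theta\le n^{-1/2}$, followed by a Metropolis filter. The ellipsoid is thus shifted by a fraction $O(1/n)$ of the way to the center of mass, and it may protrude from $\mK$. We count steps and assume access to $H$ and to the mean and covariance of $\mK$. We do not give a polynomial time algorithm for evaluating $H$, so our results are about the mixing that ellipsoidal steps can achieve, and not about running time.

\medskip
\noindent{\bf Notation:} Throughout, $n\ge2$, $0<\epsilon\le1/2$ and $\ell=1+\log n$. The letters $C,c$ denote positive universal constants. We write $\Omega$ for the interior of $\mK$, $\pi$ for the uniform measure on $\Omega$, and $\pi_t$ for the law of the walk after $t$ steps. The Euclidean and Hilbert--Schmidt norms are written $|\cdot|$. The norm and inner product of $L^2(\pi)$ are $\|\cdot\|$ and $(\cdot,\cdot)$, and integrals with no indicated measure are taken against $\pi$.

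\medskip
\noindent The following theorems are proved at the end of Section~\ref{sec:mixing}.

\medskip
\noindent{\bf Theorem 1:} On every convex body $\mK\subset\R^n$, the spectral gap of the K\"ahler--Einstein walk lies between $c/(n\ell^3)$ and $C/n$. If $M=\sup_S\pi_0(S)/\pi(S)$, then $d_{TV}(\pi_t,\pi)\le\epsilon$ for all $t\ge Cn\ell^3\log(M/\epsilon)$.

\medskip
\noindent{\bf Theorem 2:} With $M$ as above, $d_{TV}(\pi_t,\pi)\le\epsilon$ for all
$$t\ge C\ell^4\big(n+\sqrt n\log M\big)+Cn\ell^3\log(1/\epsilon).$$
If the walk starts at an arbitrary point of $\Omega$, then $d_{TV}(\pi_t,\pi)\le\epsilon$ for all
$$t\ge Cn^{3/2}\ell^5+Cn\ell^3\log(1/\epsilon).$$

\medskip
\noindent{\bf Theorem 3:} Let $\mK$ be the Euclidean ball, and consider any Markov chain reversible with respect to $\pi$. If every step from $x$ lands in $\mK^s_x$, the spectral gap is at most $1/n$. If every step either stays at $x$ or accepts a point drawn uniformly from a (possibly random) ellipsoid centered at $x$ and contained in $\mK$, the spectral gap is at most $n^{-3/2}$.

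\medskip
Thus, up to logarithms, our walk has on every body the largest gap that a chain confined to the symmetrizations can have on the ball. No tuning of centered inscribed ellipsoids can match it.

The usual analysis of an ellipsoidal walk loses a factor $n$ to the step size and another to isoperimetry. The metric $H^{-1}$ has dimension-free isoperimetry, but it is not self-concordant, and no fixed step size is accepted at all points. Our proof has three ingredients. An exact identity shows that the Metropolis ratio is governed by the normalized third derivative $T$ of the potential alone (Lemma~\ref{lem:rotation}). A Hardy-type inequality shows that $|T|^2$ behaves like $\Otilde(n)$ when tested against slowly varying functions (Lemma~\ref{lem:hardy}). Finally, a smoothing operator built from accepted moves compares the walk with a diffusion (Theorem~\ref{thm:compare}). No pointwise bound on $T$ is needed.

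The diffusion is not new. Its geometry was developed by Kolesnikov \cite{Kol14} and Klartag \cite{Kla14}. Fathi \cite{Fat19} observed that $H$ is a Stein kernel, and Cui, Tong and Zahm \cite{CTZ24} showed that it is the optimal preconditioner for Langevin dynamics in continuous time. The identity for $LH$ below and the Bochner--Kato argument also drive the recent proofs of the thin-shell and KLS inequalities in \cite{ChKl26,Mil26}. The proposal has the preconditioned Crank--Nicolson form \cite{CRSW13,RS18}. For other chains, acceptance has been controlled on average under the stationary measure in \cite{CK26}, step sizes have been randomized to obtain a spectral gap in \cite{Qin26}, and gaps have been proved by duality in \cite{KV26}.

\section{The K\"ahler--Einstein Walk}

We first recall the potential and the identities it satisfies, and then define the walk.

\subsection{The K\"ahler--Einstein Potential}

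Existence and uniqueness in the next theorem are from \cite{BB13}, following \cite{WZ04}; see also \cite{CEK15}. The last assertion is from \cite{Kla14}.

\begin{thm}[Berman and Berndtsson; Klartag]\label{thm:KE}
Let $\mK\subset\R^n$ be a convex body with center of mass at the origin. There is a smooth convex function $\varphi:\R^n\to\R$, unique up to translation of its argument, such that $\nabla\varphi$ is a diffeomorphism onto $\Omega$ and
\begin{equation}\label{eq:KE}
\det\nabla^2\varphi=\vol(\mK)\,e^{-\varphi}.
\end{equation}
If $|x|\le R$ on $\mK$, then $\tr\nabla^2\varphi\le2R^2$ everywhere.
\end{thm}

Equation \eqref{eq:KE} says that $\nabla\varphi$ pushes $e^{-\varphi(z)}dz$ forward to $\pi$. Choose the translate with $\nabla\varphi(0)=0$. For $x\in\Omega$ put
$$
z(x)=(\nabla\varphi)^{-1}(x),\qquad H(x)=\nabla^2\varphi(z(x)),\qquad \phi(x)=n+\varphi(z(x))-\varphi(0).
$$
Then $\phi\ge n$, the Jacobian matrix of $z$ is $H^{-1}$, and $\nabla\phi=H^{-1}x$. For the cube $[-1,1]^n$, for instance, $H(x)$ is diagonal with entries $(1-x_i^2)/2$.

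By uniqueness, an invertible linear map $J$ transforms $H$ into $JHJ^T$. The walk defined below is therefore affine-invariant. In its analysis we assume that the covariance matrix $\Sigma$ of $\pi$ is the identity. Then $\mK$ contains the unit ball and lies in the ball of radius $n+1$ \cite[Theorem 4.1]{KLS95}, so
\begin{equation}\label{eq:upper}
H\preceq\Lambda I,\qquad \Lambda=2(n+1)^2.
\end{equation}

At a point $x$, let $\partial_u$ denote the derivative in the direction $H(x)^{1/2}u$. Let $Df=H^{1/2}\nabla f$, so that $\partial_uf=\ip{u}{Df}$. Define the symmetric tensor
$$
T[u,u',u'']=\nabla^3\varphi(z(x))\big[H^{-1/2}u,\,H^{-1/2}u',\,H^{-1/2}u''\big],
$$
and write $T[u]$ for the symmetric matrix $T[u,\cdot,\cdot]$. Finally let
$$
Lf=\dv(H\nabla f),\qquad \mD(f)=\int|Df|^2 .
$$
The facts in the next lemma are standard (see \cite{Kla14,Kol14}).

\begin{lem}\label{lem:identities}
Let $\tau=-H^{-1/2}x$, and let $e_1,\dots,e_n$ be an orthonormal basis. Then
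\begin{gather}
\partial_uH=H^{1/2}T[u]H^{1/2},\qquad \tr T[u]=\ip{\tau}{u},\label{eq:first}\\
Lf=\tr(H\nabla^2f)-\ip{x}{\nabla f},\qquad Lz=0,\qquad L\phi=n,\label{eq:L}\\
LH=-H+\sum_kH^{1/2}T[e_k]^2H^{1/2},\label{eq:LH}\\
c|z|\le\phi\le n\log\big(e\Lambda\|H^{-1}\|_{\op}\big).\label{eq:phi}
\end{gather}
In particular, the sublevel sets of $\phi$ are compact subsets of $\Omega$.
\end{lem}

\begin{proof}
The first identity is the chain rule. By \eqref{eq:KE},
\begin{equation}\label{eq:logdet}
\phi(x)=n+\log\det H(0)-\log\det H(x).
\end{equation}
Applying $\partial_u$ gives the trace identity. Since $T$ is symmetric, it follows that $\dv H=H^{1/2}\tau=-x$, which gives the formula for $L$. Also $H\nabla z_i$ is constant and $H\nabla\phi=x$, which proves \eqref{eq:L}. In the $z$ coordinates, $L=\tr(H^{-1}\nabla_z^2)$. Differentiating the logarithm of \eqref{eq:KE} twice in $z$ therefore gives \eqref{eq:LH}.

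The upper bound in \eqref{eq:phi} follows from \eqref{eq:upper} and \eqref{eq:logdet}. For the lower bound, let $x'\in\Omega$ and $z'=z(x')$. By convexity and $\varphi(z')\ge\varphi(0)$,
$$
\ip{x'}{z}\le\varphi(z)-\varphi(0)+\ip{x'}{z'}.
$$
The right side is nonnegative. Its mean over $x'\sim\pi$ is $\phi(x)$, because $\int\ip{\nabla\varphi(z')}{z'}e^{-\varphi(z')}dz'=n$. Hence $\phi(x)\ge\E\ip{x'}{z}_+=\frac12\E|\ip{x'}{z}|\ge c|z|$. The last step uses $\Sigma=I$ and the equivalence of moments for log-concave variables.
\end{proof}

\subsection{The K\"ahler--Einstein Walk Algorithm}

Set $N=\lceil3\log_2n\rceil$ and $\sigma=1/(4n^2)$. For $1\le k\le N$ let $\theta_k=2^{-k}n^{-1/2}$, and let $q_k(x,\cdot)$ be the Gaussian density with mean $\cos\theta_k\cdot x$ and covariance $\sin^2\theta_k\cdot H(x)$.

\medskip
\noindent\begin{minipage}{\textwidth}
\noindent\rule{\linewidth}{.4pt}

\noindent{\bf Algorithm 1: K\"ahler--Einstein Walk Step}

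\noindent\rule{\linewidth}{.4pt}

\noindent From $x\in\Omega$, stay put with probability $1/2$. Otherwise draw $k$ uniformly from $\{0,\dots,N\}$ and $\xi\sim N(0,I)$, and proceed as follows.
\begin{enumerate}
\item (Rotation.) If $k\ge1$, let $y=\cos\theta_k\cdot x+\sin\theta_k\cdot H(x)^{1/2}\xi$. If $y\in\Omega$, move to $y$ with probability $\min\big(1,\,q_k(y,x)/q_k(x,y)\big)$.
\item (Dilation.) If $k=0$, draw $s=\pm1/n$ with a fair sign and let $y=e^sx+e^{s/2}\sigma\Sigma^{1/2}\xi$. If $y\in\Omega$, move to $y$ with probability $\min(1,e^{ns})$.
\end{enumerate}
In all remaining cases, stay at $x$.

\noindent\rule{\linewidth}{.4pt}
\end{minipage}
\medskip

The rotations do the mixing. The dilations free the walk from places, such as the immediate vicinity of the boundary, where all $N$ angles are too large.

For $k\ge1$, accepted moves have the symmetric density
$$p_k(x,y)=\min\big(q_k(x,y),q_k(y,x)\big),\qquad x,y\in\Omega.$$
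The dilation proposal with parameter $s$ has a density $q^s$ satisfying $q^{-s}(y,x)=e^{ns}q^s(x,y)$. So accepted dilations also have a symmetric density,
$$p_0(x,y)=\tfrac12\sum_{s=\pm1/n}\min\big(q^s(x,y),q^{-s}(y,x)\big).$$
The transition operator $P$ is therefore lazy and reversible with respect to $\pi$.

Since $\mK$ contains the unit ball and $1-e^{-1/n}\ge1/(2n)$, an inward dilation lands in $\Omega$ whenever $|\xi|\le2n$. Writing $r_0=q^{-1/n}$, we get for all $x,y\in\Omega$
\begin{equation}\label{eq:inward}
\int_\Omega r_0(x,y')\,dy'\ge\tfrac34,\qquad r_0(x,y)\le2e\,p_0(x,y).
\end{equation}

\section{Analysis of Mixing Time}\label{sec:mixing}

\subsection{Dirichlet Forms and Mixing Times}

\begin{defn}[Spectral Gap]
The Dirichlet form of a $\pi$-reversible chain $P$ is $\mE(f)=(f,f-Pf)$. Its spectral gap is $\gamma=\inf\mE(f)/\Var f$, the infimum being over nonconstant $f\in L^2(\pi)$.
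\end{defn}

For our walk,
\begin{equation}\label{eq:omega}
\mE(f)=\frac{\|\omega_f\|^2}{4(N+1)},\quad\text{where}\quad \omega_f(x)^2=\sum_{k=0}^N\int_\Omega p_k(x,y)\big(f(y)-f(x)\big)^2dy .
\end{equation}
We use the following standard consequences of lower bounds on $\mE$.

\begin{lem}\label{lem:mixing}
Let $P$ be lazy and reversible with $\gamma\ge1/a$, where $a\ge1$, and let $\pi_0\le M\pi$. Then $d_{TV}(\pi_t,\pi)\le\sqrt M e^{-t/a}$. Suppose also that, for some $b\ge0$, every probability density $f\in L^2(\pi)$ with $\lambda:=\log\|f\|^2\ge1$ satisfies
\begin{equation}\label{eq:profile}
\|f\|^2\le(a/\lambda+b)\,\mE(f).
\end{equation}
Then $d_{TV}(\pi_t,\pi)\le\epsilon$ for $t\ge C\big(a\log(2+\log M)+b\log M+a\log(1/\epsilon)\big)$.
\end{lem}

\begin{proof}
Let $f_t=d\pi_t/d\pi$, so that $\|f_0\|^2\le M$. As $0\preceq P\preceq I$, the norm $\|f_t-1\|$ contracts by a factor $1-\gamma$ at each step, which gives the first claim. For the same reason, $\|f_t\|^2-\|f_{t+1}\|^2\ge\mE(f_t)$. So while $\lambda_t=\log\|f_t\|^2$ lies in $[2^i,2^{i+1})$ with $i\ge0$, it drops by at least $(a2^{-i}+b)^{-1}$ per step. It leaves that interval within $1+a+2^ib$ steps. Sum over the $i$ with $2^i\le\log M$, and use the spectral gap once $\lambda_t<1$.
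\end{proof}

\subsection{Isoperimetry}

Equip $\Omega$ with the Riemannian metric $H^{-1}$. Then $L$ is its Laplacian weighted by $\pi$. Let $|\Hess w|$ be the norm of the Riemannian Hessian of $w$. The following pointwise identity is Bochner's formula, with the curvature computed in \cite[Corollary 4.2]{Kol14}; see also \cite[equation (5)]{Mil26}.

\begin{thm}[Kolesnikov]
For every smooth function $w$ on $\Omega$,
\begin{equation}\label{eq:bochner}
\tfrac12L|Dw|^2-\ip{Dw}{DLw}=|\Hess w|^2+\tfrac12|Dw|^2+\tfrac14|T[Dw]|^2 .
\end{equation}
\end{thm}

We also use Kato's inequality $\big|D|Dw|\big|\le|\Hess w|$. The metric is not complete, so the global consequences of \eqref{eq:bochner} need justification, which we now give.

The functions $\chi_R=(1-\phi/R)_+$ are Lipschitz, have compact support in $\Omega$, and increase to $1$ as $R\to\infty$. Since $L\phi=n$,
\begin{equation}\label{eq:cutoff}
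\mD(\chi_R)=-\frac1R\int\ip{D\chi_R}{D\phi}=\frac nR\int\chi_R\longrightarrow0 .
\end{equation}
Let $\mF$ be the space of smooth functions $f$ on $\Omega$ with $f$ and $|Df|$ bounded, and let $\mF_1=\{w\in\mF: Lw\in\mF\}$. Both contain $C_c^\infty(\Omega)$. Inserting $\chi_R$ and using \eqref{eq:cutoff} gives
\begin{equation}\label{eq:ibp}
(g,-Lw)=\int\ip{Dg}{Dw}
\end{equation}
whenever $w\in\mF_1$, $g$ is bounded and locally Lipschitz, and $\ip{Dg}{Dw}$ is integrable.

The diffusion $X_t$ generated by $L$ never leaves $\Omega$, because $L\phi=n$ and $\phi$ has compact sublevel sets. Let $S_tf(x)=\E_xf(X_t)$ be its heat semigroup. For smooth bounded $f$, interior regularity shows that $S_tf$ is a smooth solution of the heat equation. Likewise $w=\int_0^\infty e^{-\lambda t}S_tf\,dt$ is a smooth solution of $\lambda w-Lw=f$ for $\lambda>0$ (see \cite{Gri09}).

\begin{lem}\label{lem:gradient}
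If $f\in\mF$, then $|DS_tf|\le e^{-t/2}S_t|Df|$.
\end{lem}

\begin{proof}
We may assume $|Df|\le1$, and we first show that $|DS_tf|$ is bounded. Put $\Delta(x,x')=\ip{x-x'}{z(x)-z(x')}$. This is the average of $(x-x')^TH^{-1}(x-x')$ over the segment $[x,x']$, so $|f(x)-f(x')|^2\le\Delta(x,x')$.

Couple two copies of the diffusion through one Brownian motion $\mathbf b$, by
$$
dX=-X\,dt+\sqrt2\,E\,d\mathbf b,\qquad dX'=-X'\,dt+\sqrt2\,EQ\,d\mathbf b,
$$
where $E=H(X)^{1/2}$ and $Q=(E^{-1}H(X')E^{-1})^{1/2}$. Since $Lz=0$, we have $dz(X)=\sqrt2E^{-1}d\mathbf b$ and $dz(X')=\sqrt2E^{-1}Q^{-1}d\mathbf b$. By It\^o's formula, the drift of $\Delta(X,X')$ is
$$
-\Delta+2\tr\big(2I-Q-Q^{-1}\big)\le-\Delta .
$$
So $e^t\Delta(X_t,X_t')$ is a nonnegative supermartingale, and $|S_tf(x)-S_tf(x')|^2\le e^{-t}\Delta(x,x')$. Letting $x'\to x$ gives $|DS_tf|\le e^{-t/2}$.

For $\delta>0$, the function $h_t=(e^t|DS_tf|^2+\delta)^{1/2}$ is therefore bounded. By \eqref{eq:bochner} and Kato's inequality, $\frac{d}{dt}h_t\le Lh_t$. It\^o's formula now gives $h_t\le S_th_0$, and we let $\delta\to0$.
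\end{proof}

By the lemma, $\lambda-L$ maps $\mF_1$ onto the dense subspace $\mF$. By \eqref{eq:ibp}, $-L$ is symmetric and nonnegative on $\mF_1$. Hence its closure $A$ is self-adjoint, $\mF_1$ is a core for $A$, and $S_t=e^{-tA}$.

If $j$ is bounded and locally Lipschitz with $\mD(j)<\infty$, then \eqref{eq:ibp} gives $|(j,Aw)|\le\mD(j)^{1/2}\|A^{1/2}w\|$ for $w\in\mF_1$, and so for all $w$ in the domain of $A$. Taking $w$ to be spectral truncations of $j$, we obtain
\begin{equation}\label{eq:formdomain}
\|A^{1/2}j\|^2\le\mD(j).
\end{equation}

\begin{lem}\label{lem:iso}
For $w\in\mF_1$,
\begin{equation}\label{eq:intbochner}
\mD(|Dw|)+\tfrac12\mD(w)+\tfrac14\int|T[Dw]|^2\le\|Aw\|^2 .
\end{equation}
On functions of mean zero, the spectrum of $A$ lies in $[1/2,\infty)$. Every probability density $f\in L^2(\pi)$ satisfies
\begin{equation}\label{eq:hyper}
(f,S_tf)\le\big(\|f\|^2\big)^{1-\tanh(t/4)} .
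\end{equation}
\end{lem}

\begin{proof}
Let $I_R$ be the integral of $\chi_R^2$ times the right side of \eqref{eq:bochner}. Integrate the left side by parts. As $|Dw|$ and $Lw$ are bounded, this gives
$$
I_R\le\|Aw\|^2+C_w\,\mD(\chi_R)^{1/2}\big(1+I_R^{1/2}\big),
$$
with $C_w$ independent of $R$. Now \eqref{eq:cutoff} and Kato's inequality give \eqref{eq:intbochner}. In particular $A^2\succeq A/2$. By Lemma~\ref{lem:gradient}, $S_tf\to\int f$ for $f\in\mF$, so the kernel of $A$ consists of the constants. This proves the second claim.

The third claim is the Bakry--\'Emery argument. For $f\in\mF$ with $\inf f>0$, Lemma~\ref{lem:gradient} and Cauchy--Schwarz give the logarithmic Sobolev inequality
$$
\Ent_\pi f=\int_0^\infty\!\!\int\frac{|DS_tf|^2}{S_tf}\,d\pi\,dt\le\int_0^\infty e^{-t}\!\int S_t\Big(\frac{|Df|^2}{f}\Big)d\pi\,dt=4\mD(\sqrt f).
$$
By Gross's theorem \cite[Section 5.2]{BGL14}, $\|S_{t/2}f\|\le\|f\|_{L^p(\pi)}$ for all $f$, where $p=1+e^{-t/2}$. Interpolating $L^p$ between $L^1$ and $L^2$ gives \eqref{eq:hyper}, since $2/p-1=\tanh(t/4)$.
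\end{proof}

\subsection{Variation of the Ellipsoids}

On the cube, $|T|^2=\sum_i2x_i^2/(1-x_i^2)$ is not even integrable. We therefore treat separately the points where $H$ is nearly singular. Fix $\kappa=n^{-10}$ and let
$$
\Omega_1=\{x: H(x)\succeq\kappa I\},\qquad \Omega_2=\{x: H(x)\succeq2\kappa I\}.
$$
The first lemma says that a function of moderate energy has very little mass outside $\Omega_2$.

\begin{lem}\label{lem:degenerate}
For $j\in\mF$, we have $\int_{\Omega\setminus\Omega_2}j^2\le Cn^{-7}\big(\|j\|^2+\mD(j)\big)$.
\end{lem}

\begin{proof}
By \eqref{eq:cutoff}, it suffices to treat Lipschitz functions $j$ of compact support. For a smooth vector field $V$,
\begin{equation}\label{eq:field}
\int j^2\dv V=-2\int j\ip{V}{\nabla j}\le2\mD(j)^{1/2}\Big(\int j^2\,V^TH^{-1}V\Big)^{1/2}.
\end{equation}
Let $\rho=x^TH^{-1}x$ and $\mu=\|H^{-1}\|_\op$. Put $I_1=\int j^2\rho/\phi^2$ and $I_2=\int j^2\mu/\phi^2$.

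For $V=-x/\phi$ we have $\dv V=\rho/\phi^2-n/\phi\ge\rho/\phi^2-1$ and $V^TH^{-1}V=\rho/\phi^2$. So \eqref{eq:field} gives $I_1\le2\|j\|^2+4\mD(j)$.

For $V=z/\phi^2$, the bound $|z|\le C\phi$ gives
$$
\dv V=\frac{\tr H^{-1}}{\phi^2}-\frac{2z^TH^{-1}x}{\phi^3}\ge\frac{\mu-C\sqrt{\mu\rho}}{\phi^2},\qquad V^TH^{-1}V\le\frac{C\mu}{\phi^2}.
$$
So $I_2\le C\sqrt{I_1I_2}+C\sqrt{\mD(j)I_2}$, and therefore $I_2\le C(\|j\|^2+\mD(j))$. Outside $\Omega_2$ we have $\mu>n^{10}/2$. There \eqref{eq:phi} gives $\mu/\phi^2\ge\mu/(n\log(e\Lambda\mu))^2\ge cn^8/\ell^2\ge cn^7$.
\end{proof}

The next inequality takes the place of self-concordance.

\begin{lem}\label{lem:hardy}
For $w\in\mF_1$,
$$
\int_{\Omega_1}w^2|T|^2\le C\ell n\|w\|^2+C\ell\sqrt n\,\|w\|\,\|Aw\| .
$$
\end{lem}

\begin{proof}
For $s>0$ let $\Psi_s=\log\det(I+H/s)$ and $U=H(H+sI)^{-1}$. At a given point, use an orthonormal basis in which $H$ is diagonal, with entries $h_i$. By \eqref{eq:first} and \eqref{eq:LH}, $\partial_u\Psi_s=\tr(UT[u])$ and
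$$
\begin{aligned}
L\Psi_s&=-\tr U+\sum_k\tr\big(UT[e_k]^2\big)-\sum_k\tr\big(UT[e_k]UT[e_k]\big)\\
&=-\tr U+\sum_{i,j,k}T_{ijk}^2\,\frac{s\,h_i}{(h_i+s)(h_j+s)} .
\end{aligned}
$$
Define
$$
\Psi=\int_\kappa^\infty\Psi_s\,\frac{ds}s,\qquad G=\int_\kappa^\infty U\,\frac{ds}s=\log(I+H/\kappa).
$$
By \eqref{eq:upper}, $0\le\Psi\le n\Lambda/\kappa$ and $0\preceq G\preceq C\ell I$. All terms of the triple sum are nonnegative. If $h_i\ge h_j$, then
$$
\int_\kappa^\infty\frac{h_i\,ds}{(h_i+s)(h_j+s)}\ge\frac{h_i}{h_i+\kappa},
$$
which is at least $1/2$ on $\Omega_1$. By symmetry, the triples with $h_i\ge h_j$ carry at least half of $|T|^2$. Hence on all of $\Omega$,
\begin{equation}\label{eq:Psi}
L\Psi+\tr G\ge\tfrac14|T|^2\,1_{\Omega_1},\qquad \partial_u\Psi=\tr(GT[u]).
\end{equation}

In particular $\Psi L\Psi$ is bounded below. The identity
$$
\int\chi_R^2|D\Psi|^2=-\int\chi_R^2\Psi L\Psi-2\int\chi_R\Psi\ip{D\chi_R}{D\Psi},
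$$
together with \eqref{eq:cutoff}, then shows that $\mD(\Psi)<\infty$. Now multiply the inequality in \eqref{eq:Psi} by $\chi_Rw^2$ and integrate by parts. The term $\int w^2\ip{D\chi_R}{D\Psi}$ tends to zero, so
$$
\frac14\int_{\Omega_1}w^2|T|^2\le\int w^2\tr G+2\int|w|\,|G|\,\big|T[Dw]\big| .
$$
Here $\tr G\le C\ell n$ and $|G|\le C\ell\sqrt n$. By \eqref{eq:intbochner}, $\int|T[Dw]|^2\le4\|Aw\|^2$. Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{Mixing of the K\"ahler--Einstein Walk}

Let $F(x,v)$ be the density on $\Omega\times\R^n$ of the pair $x\sim\pi$, $v\sim N(0,H(x))$. Thus $F$ is proportional to $(\det H)^{-1/2}\exp(-\frac12v^TH^{-1}v)$. The rotation
$$
x_t=x\cos t+v\sin t,\qquad v_t=-x\sin t+v\cos t
$$
preserves Lebesgue measure on $\R^{2n}$. The $k$th proposal is $y=x_{\theta_k}$. Since $x=y\cos\theta_k-v_{\theta_k}\sin\theta_k$, for $y\in\Omega$ we have
\begin{equation}\label{eq:ratio}
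q_k(y,x)/q_k(x,y)=F(x_{\theta_k},v_{\theta_k})/F(x,v).
\end{equation}

\begin{lem}\label{lem:rotation}
At $(x,v)\in\Omega\times\R^n$ put $\xi=H^{-1/2}v$ and
$$
W_1=T[\xi],\qquad W_2=T[\xi]\xi-\tau,\qquad W_3=T[\xi,\xi,\xi]-3\ip{\tau}{\xi}.
$$
Along the rotation,
$$
\frac{d}{dt}H=H^{1/2}W_1H^{1/2},\qquad \frac d{dt}\big(H^{-1}v\big)=-H^{-1/2}W_2,\qquad \frac d{dt}\log F=\frac12W_3 .
$$
For fixed $x$ and $v\sim N(0,H(x))$, the sum $W=|W_1|+|W_2|+|W_3|$ satisfies $\E W^2\le27|T|^2$.
\end{lem}

\begin{proof}
We have $\dot x=H^{1/2}\xi$ and $\dot v=-x=H^{1/2}\tau$. The first two identities now follow from \eqref{eq:first}, and so does
$$
\frac d{dt}\log F=-\frac12\ip{\tau}{\xi}+\frac12T[\xi,\xi,\xi]-\ip{\tau}{\xi}.
$$
Since $\tau$ is the trace of the symmetric tensor $T$, the entries of $W_1,W_2,W_3$ are Hermite polynomials in $\xi$ of pure degrees $1,2,3$. Hence $\E|W_i|^2=i!\,|T|^2$.
\end{proof}

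This is the reason for shifting the center of the proposal. The shift supplies exactly the trace terms of $W_2$ and $W_3$. Without it, their second moments would contain $|\tau|^2$, for which Cauchy--Schwarz gives only the bound $n|T|^2$.

We next isolate a part of each $p_k$ that varies regularly with $x$. Fix $k\ge1$ and write $\theta=\theta_k$. For $x,y\in\Omega$ let
$$
v=\frac{y-x\cos\theta}{\sin\theta},\qquad v'=\frac{y\cos\theta-x}{\sin\theta},\qquad \zeta=H(x)^{-1}v,\qquad \zeta'=H(y)^{-1}v' .
$$
Thus $(y,v')=(x_\theta,v_\theta)$. Measure the asymmetry of the move by
$$
d_k(x,y)=\max_{b\ne0}\Big|\log\frac{b^TH(y)b}{b^TH(x)b}\Big|+\big|H(y)^{1/2}(\zeta'-\zeta)\big|+\Big|\log\frac{q_k(y,x)}{q_k(x,y)}\Big| .
$$
With $\eta(t)=\min\big(1,(2-t)_+\big)$, define
$$
r_k(x,y)=\eta\big(d_k(x,y)\big)\,q_k(x,y),\qquad \alpha_k(x)=\int_\Omega r_k(x,y)\,dy .
$$
The last term of $d_k$ ensures that
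\begin{equation}\label{eq:dominated}
r_k\le q_k\,1_{\{d_k\le2\}}\le e^2p_k .
\end{equation}
The following lemma bounds the missing mass $1-\alpha_k$. Its proof is a one-dimensional argument in the spirit of the Fefferman--Phong inequality \cite{Fef83}.

\begin{lem}\label{lem:reject}
For $j\in\mF$ and $1\le k\le N$,
$$
\int_{\Omega_2}j^2(1-\alpha_k)\le C\theta_k^2\Big(\int_{\Omega_1}j^2|T|^2+\mD(j)\Big).
$$
\end{lem}

\begin{proof}
Fix $(x,v)$ with $x\in\Omega_2$. Let $\delta$ be the supremum of those $t\le\theta$ for which the path $x_s$, $0\le s\le t$, stays in $\Omega$ and $\int_0^tW(x_s,v_s)\,ds\le1/2$. By Lemma~\ref{lem:rotation}, for $s,t\in[0,\delta)$,
\begin{equation}\label{eq:stable}
H(x_s)\preceq e^{1/2}H(x_t),\qquad F(x,v)\le e^{1/4}F(x_t,v_t).
\end{equation}
By \eqref{eq:logdet}, $\phi(x_t)$ is bounded on $[0,\delta)$, so $x_\delta\in\Omega$. Also $x_t\in\Omega_1$ for $0\le t\le\delta$.

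If $\delta=\theta$, then integrating the three identities of Lemma~\ref{lem:rotation} and using \eqref{eq:ratio} gives $d_k(x,x_\theta)\le e^{1/4}/2<1$. So $1-\alpha_k(x)$ is at most the probability over $v$ that $\delta<\theta$.

If $\delta<\theta$, then $\int_0^\delta W\,dt=1/2$. By Cauchy--Schwarz,
$$\min_{0\le t\le\delta}j(x_t)^2\le4\theta\int_0^\delta j(x_t)^2\,W(x_t,v_t)^2\,dt.$$
Comparing $j(x)$ with the value at the minimizing time gives
$$
j(x)^2\le\theta\int_0^\delta\Phi(x_t,v_t)\,dt,\qquad \Phi=8j^2W^2\,1_{\Omega_1}+2\ip{v}{\nabla j}^2 .
$$
Extend $\Phi F$ by zero outside $\Omega\times\R^n$. By \eqref{eq:stable},
$$
j(x)^2\,1_{\{\delta<\theta\}}F(x,v)\le e^{1/4}\,\theta\int_0^\theta(\Phi F)(x_t,v_t)\,dt .
$$
Integrate over $\Omega_2\times\R^n$. The rotation preserves Lebesgue measure, so the right side contributes at most $e^{1/4}\theta^2\iint\Phi F\,dx\,dv$. Finally, for fixed $x$ we have $\E W^2\le27|T|^2$ and $\E\ip{v}{\nabla j}^2=|Dj|^2$.
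\end{proof}

The angles that fail at $x$ are recorded by the function
$$
B(x)=\sum_{k=1}^N\theta_k^{-2}\,1_{\{\alpha_k(x)<3/4\}} .
$$
Note that $B\le2\theta_N^{-2}\le8n^7$.

\begin{lem}\label{lem:B}
If $j$ is bounded and locally Lipschitz, then
$$
\int j^2B\le C\ell^2n\|j\|^2+C\ell^3\sqrt n\,\mD(j).
$$
\end{lem}

\begin{proof}
First let $w\in\mF_1$. Outside $\Omega_2$ use $B\le8n^7$ and Lemma~\ref{lem:degenerate}. On $\Omega_2$ use $1_{\{\alpha_k<3/4\}}\le4(1-\alpha_k)$ with Lemmas~\ref{lem:reject} and~\ref{lem:hardy}. Since $\mD(w)\le\|w\|\|Aw\|$ and $N\le C\ell$, we get
\begin{equation}\label{eq:Bw}
\int w^2B\le C\ell^2n\|w\|^2+C\ell^2\sqrt n\,\|w\|\,\|Aw\| .
\end{equation}
As $B$ is bounded and $\mF_1$ is a core, \eqref{eq:Bw} holds on the whole domain of $A$.

We may assume $\mD(j)<\infty$. Choose $m\le C\ell$ with $2^m\sqrt n\ge8n^7$. Write $j=j_0+j_1+\dots+j_m+j_\infty$, using the spectral projections of $A$ on the intervals
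$$
[0,\sqrt n\,],\qquad (2^{i-1}\sqrt n,\,2^i\sqrt n\,]\quad(1\le i\le m),\qquad (2^m\sqrt n,\infty).
$$
Apply \eqref{eq:Bw} to $j_0,\dots,j_m$, and the bound $B\le8n^7$ to $j_\infty$. This gives
$$
\int j_0^2B\le C\ell^2n\|j\|^2,\qquad \int j_i^2B\le C\ell^2\sqrt n\,\|A^{1/2}j_i\|^2\quad(i=1,\dots,m,\infty).
$$
Now use $j^2\le2j_0^2+2(m+1)\sum_{i\ne0}j_i^2$, the orthogonality of the pieces, and \eqref{eq:formdomain}.
\end{proof}

We now smooth a given function by averaging it over accepted moves, using at each point the largest angle that works there.

\begin{lem}\label{lem:smooth}
For every bounded measurable $f$ there is a bounded, locally Lipschitz $g$ such that, at almost every $x$ and for all $u\in\R^n$,
$$
|g-f|\le C\omega_f,\qquad |\partial_ug|\le C\omega_f\Big(\ell\,|T[u]|+\sqrt{n+B}\;|u|\Big).
$$
\end{lem}

\begin{proof}
\emph{Step 1: derivatives of the kernels.} Let $k\ge1$ and $\theta=\theta_k$. We differentiate in $x$ with $y$ fixed. Here $H$ and $T$ are evaluated at $x$ unless indicated otherwise, and $\xi=H^{-1/2}v$. By \eqref{eq:first}, the derivative of the first term of $d_k$ is at most $|T[u]|$ in absolute value, and
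$$
\begin{aligned}
\partial_u\zeta&=-H^{-1/2}\big(T[u]\xi+u\cot\theta\big),\\
\partial_u\zeta'&=-H(y)^{-1}H^{1/2}u/\sin\theta,\\
\partial_u\log q_k(x,y)&=\tfrac12\big(\xi^TT[u]\xi-\tr T[u]\big)+\ip{u}{\xi}\cot\theta,\\
\partial_u\log q_k(y,x)&=\ip{u}{H^{1/2}\zeta'}/\sin\theta .
\end{aligned}
$$
Where $d_k\le2$, we have $e^{-2}H\preceq H(y)\preceq e^2H$ and $|H^{1/2}\zeta'-\xi|\le2e$. Consequently
\begin{equation}\label{eq:dr}
|\partial_ur_k|\le CZ\,q_k\,1_{\{d_k\le2\}},
\end{equation}
where
$$
Z=|T[u]|+|T[u]\xi|+\big|\xi^TT[u]\xi-\tr T[u]\big|+\big(|u|+|\ip u\xi|\big)/\theta .
$$
The right side of \eqref{eq:dr} is bounded, uniformly in $y\in\Omega$, when $|u|\le1$ and $x$ ranges over a compact subset of $\Omega$. So integrals of $r_k(x,\cdot)$ against bounded functions are locally Lipschitz in $x$, and at almost every $x$ they may be differentiated under the integral sign. Under $q_k(x,\cdot)$ the vector $\xi$ is a standard Gaussian, so
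$$
(\E Z^2)^{1/2}\le Cb_k,\qquad b_k:=|T[u]|+|u|/\theta_k .
$$

\emph{Step 2: local averages.} On the open set $\{\alpha_k>1/4\}$ define
$$f_k(x)=\frac1{\alpha_k(x)}\int_\Omega r_k(x,y)f(y)\,dy.$$
Then $\partial_uf_k=\alpha_k^{-1}\int_\Omega\partial_ur_k(x,y)\,\big(f(y)-f_k(x)\big)\,dy$. By \eqref{eq:dominated}, \eqref{eq:dr} and Cauchy--Schwarz,
\begin{equation}\label{eq:fk}
|\partial_u\alpha_k|\le Cb_k,\qquad |f_k-f|\le C\omega_f,\qquad |\partial_uf_k|\le Cb_k\,\omega_f .
\end{equation}
Define $f_0$ in the same way from the dilation kernel $r_0$. By \eqref{eq:inward}, it is defined on all of $\Omega$. Under $r_0(x,\cdot)$, the root mean square of $\partial_u\log r_0$ is at most $|H^{1/2}u|/\sigma\le Cn^3|u|\le Cb_N$. So the same argument gives
$$|f_0-f|\le C\omega_f,\qquad |\partial_uf_0|\le Cb_N\,\omega_f.$$

\emph{Step 3: gluing.} Let $\beta_k=\eta(4-4\alpha_k)$. It equals $1$ where $\alpha_k\ge3/4$ and $0$ where $\alpha_k\le1/2$. Set
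$$
g_{N+1}=f_0,\qquad g_k=\beta_kf_k+(1-\beta_k)g_{k+1}\quad(k=N,\dots,1),\qquad g=g_1,
$$
with $\beta_kf_k=0$ where $f_k$ is undefined. These functions are locally Lipschitz. Each $g_k(x)$ is a convex combination of the averages defined at $x$. So $g_k$ is bounded and $|g_k-f|\le C\omega_f$. Moreover,
$$
\partial_ug_k=\beta_k\,\partial_uf_k+(f_k-g_{k+1})\,\partial_u\beta_k+(1-\beta_k)\,\partial_ug_{k+1},
$$
so \eqref{eq:fk} gives $|\partial_ug_k|\le Cb_k\,\omega_f+(1-\beta_k)|\partial_ug_{k+1}|$.

Let $k_*$ be the first $k\ge1$ with $\alpha_k(x)\ge3/4$, and let $k_*=N$ if there is none. The recursion either stops at $k_*$ or ends with the term $|\partial_uf_0|\le Cb_N\omega_f$. In both cases,
$$
|\partial_ug|\le C\omega_f\sum_{k=1}^{k_*}b_k\le C\omega_f\big(N|T[u]|+2|u|/\theta_{k_*}\big).
$$
If $k_*=1$ then $\theta_{k_*}^{-2}=4n$. Otherwise $\alpha_{k_*-1}(x)<3/4$, and so $\theta_{k_*}^{-2}\le4B(x)$.
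\end{proof}

The preceding lemmas combine into a comparison of the walk with the diffusion at every frequency.

\begin{thm}[Comparison]\label{thm:compare}
For every $\lambda>0$ and $f\in L^2(\pi)$,
$$
\big(f,\,A(\lambda+A)^{-1}f\big)\le C\Big(\frac{\ell^3n}{\lambda}+\ell^4\sqrt n\Big)\,\mE(f).
$$
\end{thm}

\begin{proof}
Both sides are continuous on $L^2(\pi)$, so we may take $f\in\mF$. Then $w=(\lambda+A)^{-1}f$ belongs to $\mF_1$, and the left side is
$$
Y=(f,Aw)=\lambda\mD(w)+\|Aw\|^2 .
$$
Let $g$ be given by Lemma~\ref{lem:smooth}, and take $u=Dw$ there. Apply Lemma~\ref{lem:B} to $j=|Dw|$, and then use \eqref{eq:intbochner}. This gives
$$
\begin{aligned}
\int|\ip{Dg}{Dw}|&\le C\|\omega_f\|\Big(\ell^2\int|T[Dw]|^2+\int(n+B)|Dw|^2\Big)^{1/2}\\
&\le C\|\omega_f\|\Big(\ell^2n\,\mD(w)+\ell^3\sqrt n\,\|Aw\|^2\Big)^{1/2}.
\end{aligned}
$$
In particular \eqref{eq:ibp} applies. Since $\|f-g\|\le C\|\omega_f\|$, we obtain
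$$
Y=(f-g,Aw)+\int\ip{Dg}{Dw}\le C\|\omega_f\|\Big(\frac{\ell^2n}\lambda+\ell^3\sqrt n\Big)^{1/2}Y^{1/2}.
$$
By \eqref{eq:omega}, $\|\omega_f\|^2\le C\ell\,\mE(f)$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem 1]
By Lemma~\ref{lem:iso}, $(f,A(1+A)^{-1}f)\ge\frac13\Var f$. Theorem~\ref{thm:compare} with $\lambda=1$ gives $\gamma\ge c/(n\ell^3)$. Lemma~\ref{lem:mixing} then gives the mixing time.

For the upper bound, note that the coordinate functions belong to $\mF_1$ and satisfy $Lx_i=-x_i$. So $\int\tr H=n$ by \eqref{eq:ibp}. As $\theta_k^2\le1/n$, every proposal from $x\sim\pi$ has $\E|y-x|^2\le C$. Thus $\sum_i\mE(x_i)\le C$, while $\sum_i\Var x_i=n$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Let $f$ be a probability density with $\lambda=\log\|f\|^2\ge1$. For $s\ge0$ we have $s/(\lambda+s)\ge\frac12(1-e^{-s/\lambda})$. Hence by \eqref{eq:hyper},
$$
\begin{aligned}
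\big(f,A(\lambda+A)^{-1}f\big)&\ge\tfrac12\big(\|f\|^2-(f,S_{1/\lambda}f)\big)\\
&\ge\tfrac12\|f\|^2\big(1-e^{-\lambda\tanh(1/(4\lambda))}\big)\ge c\|f\|^2 .
\end{aligned}
$$
By Theorem~\ref{thm:compare}, \eqref{eq:profile} holds with $a=C\ell^3n$ and $b=C\ell^4\sqrt n$. Since $\log(2+\log M)\le\ell+n^{-1/2}\log M$, Lemma~\ref{lem:mixing} gives the first assertion.

Now start at any point of $\Omega$, and let $t_0$ be the time of the first accepted dilation. By \eqref{eq:inward}, each step is an accepted dilation with probability at least $c/\ell$, wherever the walk is. So $t_0\le C\ell\log(2/\epsilon)$ with probability at least $1-\epsilon/2$. Given the value of $t_0$, the position at that time has a law that is a mixture of the densities $p_0(x,\cdot)/\int_\Omega p_0(x,y)\,dy$. By \eqref{eq:inward} these are bounded by $C\sigma^{-n}$. Since $\vol(\mK)\le(2n+2)^n$, this law is at most $M\pi$ with $\log M\le Cn\ell$. Apply the first assertion from time $t_0$ on, with accuracy $\epsilon/2$.
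\end{proof}

\subsection{Walks with Inscribed Ellipsoids}

\begin{proof}[Proof of Theorem 3]
Let $\mK$ be the unit ball, let $X\sim\pi$, and let $X+V$ be the next state. We have $\E|X|^2=n/(n+2)$ and $\E(1-|X|^2)=2/(n+2)$. Testing the gap on the coordinate functions gives
$$
\gamma\le\frac{n+2}{2n}\,\E|V|^2 .
$$
If both $x+v$ and $x-v$ lie in $\mK$, then
\begin{equation}\label{eq:ball}
|v|^2+2|\ip xv|\le1-|x|^2 .
\end{equation}
In the first case of the theorem, this yields $\E|V|^2\le2/(n+2)$, and so $\gamma\le1/n$.

In the second case, let $X+V'$ be the proposal. By \eqref{eq:ball}, $|\ip X{V'}|\le(1-|X|^2)/2$ throughout the ellipsoid. On an ellipsoid centered at the origin, the root mean square of a linear function is $(n+2)^{-1/2}$ times its maximum. So $\E|\ip X{V'}|\le(n+2)^{-3/2}$. Stationarity gives $\E|X+V|^2=\E|X|^2$, and $V$ is either $0$ or $V'$. Hence
$$
\E|V|^2=-2\E\ip XV\le2\E|\ip X{V'}|\le2(n+2)^{-3/2}.
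$$
Therefore $\gamma\le n^{-1}(n+2)^{-1/2}\le n^{-3/2}$.
\end{proof}

The same computation gives $\gamma\le n^{-3/2}$ for the Gaussian proposals $N(x,E_x^2/n)$ used in Dikin walks, whenever the ellipsoid $\{x+E_xu:|u|\le1\}$ lies in the ball.

\section{Conclusion}

Every convex body carries a canonical field of ellipsoids with which a Metropolis walk mixes in $\Otilde(n)$ steps from a warm start, and in $\Otilde(n^{3/2})$ steps from any interior point. The bounds involve no parameter of the body other than its dimension, and they need no centrality assumption on the starting point. Inscribed ellipsoids centered at the current point cannot give a comparable spectral gap.

Three questions remain open. The first is whether $H$, or a substitute with the properties used here, can be evaluated efficiently. The second is whether $\Otilde(n)$ steps suffice from every starting point; this would follow if the factor $\sqrt n$ could be removed from Lemma~\ref{lem:hardy}. The third is whether some choice of centered inscribed ellipsoids attains the gap $n^{-3/2}$, up to logarithms, on all convex bodies.

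\end{document}
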